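# Best near-interpolation by planar cubic curves: sufficiency of the optimality conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A best near-interpolant with free data sites minimizes $\int_0^1|f^{(m)}|^2$ among the curves that meet given balls in a given order. The problem is not convex, and Kersey obtained first-order conditions that are necessary for a solution. We prove that, for $m=2$, in the plane, and with constraints on values only, these conditions are also sufficient for a global solution, provided each tolerance is at most an absolute constant times an explicit local length. The best curve is then unique unless a linear curve is feasible. At angles of at least $\pi/3$, the local length is the shorter adjacent chord. At sharper corners it carries two further factors, whose exponents cannot be lowered. The statement is false in $\mathbb R^3$, and it is false for every $m\ge3$.

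## 1. Introduction

Near-interpolation asks for the smoothest curve that passes, in order, within given distances of given points. When the parameter values of these passages are free, convexity is lost, and a solution of the optimality conditions need not be a best curve. Our aim is to say, in terms of the data alone, when it is.

Let $n\ge3$, $z_i\in\mathbb R^d$ and $0\le\varepsilon_i<\infty$ for $i=1{:}n$. Let $B_\varepsilon(z)$ be the set of sequences $y$ with $|y_i-z_i|\le\varepsilon_i$ for all $i$. Let $\Delta_n^-$ be the set of **data sites** $0=t_1\le\dots\le t_n=1$, and $\Delta_n$ the subset of strictly increasing ones. Keeping the label from [K99], we consider

$$
\underset{f\in L_2^{(m)},\ t\in\Delta_n^-}{\text{minimize}}\ \Big\{J(f):=\int_0^1|f^{(m)}|^2\ :\ (f(t_i))_i\in B_\varepsilon(z)\Big\}.\tag{B}
$$

Let $m=2$. We call a feasible pair $(\eta,t)$ with $t\in\Delta_n$ **stationary** if $\eta$ is a natural cubic spline with breakpoints $t$ whose jumps $c_i:=\operatorname{jmp}_{t_i}\eta'''$ satisfy

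$$
|c_i|\,(z_i-\eta(t_i))=\varepsilon_ic_i\quad(i=1{:}n),\qquad c_i\cdot\eta'(t_i)=0\quad(i=2{:}n{-}1).\tag{1.1}
$$

Here $\eta''':=0$ outside $[0..1]$. For positive tolerances, (1.1) is the necessary condition of Kersey [K99: Theorem 7.9], with weights $w_i=|c_i|/\varepsilon_i$.

Consider a sequence $y$ whose consecutive points are distinct. For $1<i<n$, let $\ell_i\le L_i$ be the lengths of the two chords $y_{i\pm1}-y_i$, and let $\alpha_i\in[0..\pi]$ be the angle between them. Thus $\alpha_i=\pi$ where the polygon is straight. Define the **local lengths**

$$
R_i(y):=\begin{cases}\ell_i,&\alpha_i\ge\pi/3;\\[2pt] \ell_i\,\alpha_i^2\,(\ell_i/L_i)^{1/2},&\alpha_i<\pi/3,\end{cases}\tag{1.2}
$$

together with $R_1(y):=|y_2-y_1|$ and $R_n(y):=|y_n-y_{n-1}|$.

**Condition 1.3 (with constant $\kappa$).** *Consecutive balls are disjoint, and $\varepsilon_i\le\kappa R_i(y)$ for all $y\in B_\varepsilon(z)$ and $i=1{:}n$.*

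For instance, if $\kappa\le1/10$, this holds when the data polygon has no acute angle and each tolerance is at most $\kappa/2$ times the length of each adjacent chord.

The main result, Theorem 7.1, states that there is an absolute constant $\kappa>0$ such that, for $m=d=2$ and under Condition 1.3, the stationary pairs are exactly the global solutions to (B). The constant does not depend on the number of points, their spacing or their overall shape, and no assumption is made about which constraints are active. We do not compute its value. Corollary 7.2 gives a test for global optimality that also applies to overlapping discs. Section 8 shows that the restrictions on $m$ and $d$ are needed, as are the exponents in (1.2).

Existence for (B) is treated in [K00], and optimality conditions and computation in [K99] and [K03]. The earlier work on uniqueness that we know of concerns exact interpolation, a problem that goes back to [To82]. For scalar data, Marin [M84] proved uniqueness when $m=2$, and Pinkus [P88] studied other orders and norms. For curves, existence is treated in [SeSi89], computation in [RaSe90] and [KN21], and uniqueness in the cubic case by Scherer [Se97], which is the work closest to ours. We know of no earlier sufficient condition for (B) with positive tolerances.

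Positive tolerances change the problem in an essential way. A constraint with a small weight holds the curve only weakly, however small its ball is. Our proof uses planarity only to deal with this, and Example 8.2 shows that in space the conclusion fails.

## 2. Additional notation

Until Example 8.3, $m=2$. For a sequence $y$ and any strictly increasing $t\in\mathbb R^n$, let $\eta$ be the natural cubic spline with $\eta(t_i)=y_i$, continued linearly outside $[t_1..t_n]$. It is the unique interpolant of least energy, and this energy $E(y,t):=\int|\eta''|^2$ is a smooth function of $(y,t)$. Let

$$v:=\eta',\qquad M:=\eta'',\qquad j:=\eta''',\qquad\rho:=|v|.$$

A subscript $i$ on a continuous function denotes its value at $t_i$. The $i$th interval $[t_i..t_{i+1}]$ has length $h_i$, and $j=j_i$ on it. Hence $c_i=j_i-j_{i-1}$, with $j_0=j_n=0$. We write $a^\pm:=\max(\pm a,0)$ for real $a$.

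We call $\eta$ **balanced** if it is not linear and $c_i\cdot v_i=0$ for $i=2{:}n{-}1$. In this case the Hamiltonian $\lambda:=|M|^2-2v\cdot j$ is constant on $[t_1..t_n]$, since it has zero derivative on each piece and no jumps. Moreover,

$$(v\cdot M)'=(3|M|^2-\lambda)/2.\tag{2.1}$$

Since $M_1=M_n=0$, integration gives $\lambda>0$. A linear change of parameter multiplies $E$ and the $c_i$ by a common factor and leaves the data unchanged. In Sections 4–6 we use it to **normalize $\lambda=1$**. Let

$$\chi:=|M|^2-\lambda=2v\cdot j,\qquad K_i:=h_i^2|j_i|^2,\qquad\Gamma_i:=|\chi_i|+|\chi_{i+1}|+K_i.$$

As $M$ is piecewise linear,

$$\int_{t_i}^{t_{i+1}}\chi=h_i\Big(\frac{\chi_i+\chi_{i+1}}2-\frac{K_i}6\Big).\tag{2.2}$$

The letter $C$ denotes positive absolute constants, which do not depend on $\kappa\le1$.

## 3. The variations of the energy

For $g\in L_2^{(2)}$ and $\tau\in\mathbb R^n$, let

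$$Q(g,\tau):=\int_{t_1}^{t_n}|g''|^2-\sum_{i=1}^nc_i\cdot\big(2\tau_ig'(t_i)+\tau_i^2M_i\big).$$

**Lemma 3.1.** *As $s\to0$,*

$$E(y+su,t+s\tau)=E(y,t)+2s\sum_ic_i\cdot(u_i-\tau_iv_i)+s^2\min_gQ(g,\tau)+o(s^2),$$

*where the minimum is over all $g$ with $g(t_i)+\tau_iv_i=u_i$ for $i=1{:}n$.*

**Proof:** Continue $g$ linearly and work on a slightly larger interval. Suppose that $f_s=\eta+sg+o(s)$ in $L_2^{(2)}$ and that $f_s(t_i+s\tau_i)=y_i+su_i$. Integration by parts gives

$$\int|f_s''|^2-\int|\eta''|^2=\int|f_s''-\eta''|^2+2\sum_ic_i\cdot(f_s(t_i)-y_i),$$

while

$$f_s(t_i)-y_i=su_i-\int_{t_i}^{t_i+s\tau_i}f_s'=s(u_i-\tau_iv_i)-s^2\big(\tau_ig'(t_i)+\tfrac12\tau_i^2M_i\big)+o(s^2).$$

So $\int|f_s''|^2$ has the stated expansion with $Q(g,\tau)$ in place of the minimum. Every admissible $g$ arises in this way, on correcting $\eta+sg$ by a polynomial of size $O(s^2)$. The natural spline interpolants also form such a family, and they have the least energy. □

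By the first-order term, a pair is stationary iff, at the corresponding point $(y,t)$, the derivative of $E$ is nonnegative in every direction pointing into the convex set $B_\varepsilon(z)\times\Delta_n$.

## 4. Bounds for balanced splines

**Lemma 4.1.** *Let $\eta$ be balanced. Then, on $[t_1..t_n]$,*

$$|v-sM|^2>s^2\chi\qquad\text{for all }s\ne0.\tag{4.2}$$

*The speed $\rho$ has Lipschitz constant $1$. With $\rho$ taken at either end of the $i$th interval,*

$$|M_i|^2+|M_{i+1}|^2+\Gamma_i\le C(1+\rho/h_i).\tag{4.3}$$

**Proof:** Fix a point $x$ and $s>0$, and let $\xi:=(\cdot)-x+s$. The function

$$G:=|v-\xi M|^2-\xi^2\chi=|v|^2-2\xi\,v\cdot M+\xi^2$$

satisfies $G'=-3\xi\chi$ by (2.1). Hence $(G/\xi^3)'=-3|v-\xi M|^2/\xi^4\le0$ on $[x..t_n]$. Since $M_n=0$, we have $G(t_n)>0$, and so $G(x)>0$. For $s<0$, reverse the parameter. This proves (4.2).

Thus $|v|^2-2s\,v\cdot M+s^2\ge0$ for all $s$. Therefore $|v\cdot M|\le\rho$, which gives the Lipschitz bound. By (2.1),

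$$3\int_{t_i}^{t_{i+1}}|M|^2\le h_i+2\rho_i+2\rho_{i+1},$$

and (4.3) follows because $M$ is linear on this interval. □

The next lemma is the source of definition (1.2).

**Lemma 4.4.** *Let $\eta$ be balanced, with consecutive $y_i$ distinct. Let $1<i<n$ and $h:=\min(h_{i-1},h_i)$. Then*

$$R_i(y)\le C\max\big\{\rho_i\min(\rho_i,h),\ h^3|c_i|\big\}.$$

**Proof:** Drop the subscript $i$, and mark the two adjacent intervals by $\pm$. We may assume that $h=h_-\le h_+$. Let $\beta>0$ be a small absolute constant. By Lemma 4.1, $\ell\le\rho h+h^2/2$, which settles the case $\rho\ge\beta h$.

Suppose that $\rho<\beta h$. Let $\nu_\pm:=\rho/h_\pm<\beta$ and $k_\pm:=\pm h_\pm j_\pm$. By (4.3), $|k_\pm|\le C$, and hence $|M|^2=1+2v\cdot j_-=1+O(\beta)$. Inequality (4.2), at $t_{i\pm1}$ and with $s=\pm h_\pm$, gives

$$\tfrac34|k_\pm|^2+2M\cdot k_\pm\le\nu_\pm^2+3\nu_\pm|k_\pm|.\tag{4.5}$$

Thus $|k_\pm+\frac43M|\le\frac43+O(\beta)$. The vectors

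$$6(y_{i\pm1}-y_i)/h_\pm^2=3M+k_\pm\pm6v/h_\pm$$

therefore lie within $\frac43+O(\beta)$ of $\frac53M$. Note that $\arcsin\frac45<54^\circ$. So, for small $\beta$, the chord lengths are comparable to $h_\pm^2$, and the angles $\alpha_\pm$ between the chords and $M$ satisfy

$$\alpha_\pm\le55^\circ,\qquad\alpha_\pm\le C(|k_\pm|+\nu_\pm).$$

Now $\alpha\le\alpha_-+\alpha_+$, and in particular $\alpha_-\ge5^\circ$ when $\alpha\ge\pi/3$. In both cases of (1.2) it follows that

$$R_i(y)\le Ch^3\sum_\pm\frac{\alpha_\pm^2}{h_\pm}\le C\Big(\rho^2+h^3\sum_\pm\frac{|k_\pm|^2}{h_\pm}\Big).$$

By (4.5), $\frac12|k_\pm|^2\le-2M\cdot k_\pm+10\nu_\pm^2$. Since $c=\sum_\pm k_\pm/h_\pm$, the last sum is at most $C(|c|+\rho^2/h^3)$. □

## 5. An inequality at the breakpoints

Fix an interior breakpoint of a balanced spline and drop its subscript. Subscripts $\pm$ refer to the adjacent intervals, and $\chi_\pm$ to the adjacent breakpoints. Let

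$$b_\pm:=v\pm h_\pm M+\tfrac13h_\pm^2j_\pm.$$

The second variation will contain negative terms where $\chi>0$. They are controlled as follows.

**Lemma 5.1.** *There is an absolute constant $\delta\in(0..1]$ such that, if $\chi\ge0$, then for all real $\sigma_\pm$,*

$$(1+\delta)\,\chi\sum_\pm\sigma_\pm^2h_\pm\le\frac{4\,|\sigma_-b_--\sigma_+b_+|^2}{h_-+h_+}+\sum_\pm\sigma_\pm^2h_\pm\Big(\frac{K_\pm}6+\frac{\chi_\pm^-}2\Big).$$

**Proof:** Let

$$H:=h_-+h_+,\quad W:=\sum_\pm\sigma_\pm^2h_\pm,\quad\omega:=\sigma_-b_--\sigma_+b_+,\quad X:=\tfrac13h_-j_-,\quad Y:=\tfrac13h_+j_+.$$

Let $A$ be the right side without the terms $\chi_\pm^-$. For every vector $P$,

$$A\ge4P\cdot\omega-H|P|^2+\tfrac32\sigma_-^2h_-|X|^2+\tfrac32\sigma_+^2h_+|Y|^2.\tag{5.2}$$

If $\sigma_-=\sigma_+$, we may take both to be $1$. Then $\omega=-HM+h_-X-h_+Y$, and $P=-M/2$ gives $A\ge\frac{13}{12}H|M|^2\ge\frac{13}{12}W\chi$.

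Otherwise let $\theta:=(h_-\sigma_-+h_+\sigma_+)/(\sigma_--\sigma_+)$. After reversing the parameter if necessary, $\theta\ge0$. The claim is invariant under $\eta\mapsto a^{-2}\eta(a\,\cdot)$ and under scaling of $\sigma$. So we may assume that $\theta+h_+=1$ and $\sigma_--\sigma_+=H$. With $h:=h_+=1-\theta$, $r:=-\sigma_+$ and $D:=v-\theta M$, we then have

$$\sigma_-=1,\quad h_-=\theta+r,\quad H=1+r,\quad W=h_-+r^2h,\quad\omega=HD+h_-X+rhY.$$

We first bound $\chi$ from each side. From $h_-\chi=6v\cdot X$ and $\chi_-=\chi-6M\cdot X+9|X|^2$,

$$r\chi+\theta\chi_-=6D\cdot X+9\theta|X|^2.\tag{5.3}$$

In the same way, $\chi-\theta\chi_+=6D\cdot Y-9\theta|Y|^2$. By (4.2), at the next breakpoint and with $s=1$, we have $\chi_+\le|D-\frac32(1+\theta)Y|^2$. Hence

$$\chi\le\theta|D|^2+3h(2+\theta)D\cdot Y-\tfrac94\theta h(3+\theta)|Y|^2,$$

and so, for every vector $V$,

$$\chi\le\theta|D|^2+\frac{h\theta}{3+\theta}|V|^2+3h\big((2+\theta)D-\theta V\big)\cdot Y.\tag{5.4}$$

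The choice $\theta V=(2+\theta)D$ gives the following, which is trivial for $\theta=0$:

$$\theta\chi\le\frac4{3+\theta}|D|^2.\tag{5.5}$$

*Case 1: $r<0$.* Here $W=H(\theta+rh)$ and $h_-\le W\le H\theta$. On taking $P=D/2$ in (5.2) and minimizing over $X$,

$$A\ge\big(\tfrac74H-\tfrac23h_-\big)|D|^2+2rh\,D\cdot Y+\tfrac32r^2h|Y|^2.\tag{5.6}$$

In particular $A\ge\frac{13}{12}H|D|^2$. If $|r|\ge\theta/5$, then (5.5) gives

$$W\chi\le\frac{4(4+\theta)}{5(3+\theta)}H|D|^2\le\tfrac{16}{15}H|D|^2\le\tfrac{64}{65}A.$$

If $|r|<\theta/5$, then $W\ge h_->4|r|$, and so $\mu:=2|r|/(3W)<1/6$. With $\theta V=(2+\theta+\mu)D$ in (5.4),

$$W\chi-2rh\,D\cdot Y\le H\,\frac{4+h\mu(4+2\theta+\mu)}{3+\theta}|D|^2\le H\big(1+\tfrac23h\big)|D|^2.$$

Since $\frac74H-\frac23h_-\ge H(\frac{13}{12}+\frac23h)$, it follows from (5.6) and (5.5) that

$$A-W\chi\ge\tfrac1{12}H|D|^2\ge\tfrac1{16}W\chi.$$

*Case 2: $r\ge0$.* Let $Z:=rY$. Then (5.2) reads $A\ge A_0+rA_1$, where

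$$
\begin{aligned}
A_0&:=4P\cdot(D+\theta X+hZ)-|P|^2+\tfrac32\theta|X|^2+\tfrac32h|Z|^2,\\
A_1&:=4P\cdot(D+X)-|P|^2+\tfrac32|X|^2.
\end{aligned}
$$

Write $W\chi=\theta\chi+r\chi+rh(r\chi)$. Bound the first term by (5.5), the second by (5.4) with $V=D-2X$, and the third by (5.3). As $rh\theta\le h_-/4$, we obtain $W\chi\le B_0+rB_1+\frac14h_-\chi_-^-$, where

$$
\begin{aligned}
B_0&:=\frac4{3+\theta}|D|^2+6h(D+\theta X)\cdot Z,\\
B_1&:=\theta|D|^2+\frac{h\theta}{3+\theta}|D-2X|^2+6h\,D\cdot X+9h\theta|X|^2.
\end{aligned}
$$

Take $P=(1+\gamma)D+\theta X$. Regard $A_0,B_0$ as quadratic forms in $(D,\sqrt\theta X,\sqrt hZ)$, and $A_1,B_1$ as forms in $(D,X)$. Their coefficients are scalars that depend continuously on $\theta\in[0..1]$ and do not involve $r$. For $\gamma=0$,

$$
\begin{aligned}
A_0-B_0&=\frac{7+2\theta}3|P|^2+\tfrac32\theta|X|^2-\frac4{3+\theta}|P-\theta X|^2+\tfrac32h\big|Z-\tfrac23P\big|^2,\\
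A_1-B_1&=2\big|D+(2\theta-\tfrac12)X\big|^2+\frac h{3+\theta}\big(3|D|^2+4\theta D\cdot X+3h|X|^2\big).
\end{aligned}
$$

Both forms are positive definite for $\theta<1$. For the first, use the Cauchy–Schwarz inequality and

$$\frac3{7+2\theta}+\frac{2\theta}3<\frac{3+\theta}4,$$

which is equivalent to $h(27+10\theta)>0$. The matrix of the second has positive diagonal and determinant $3h(8\theta^2-14\theta+7)/(6+2\theta)>0$.

At $\theta=1$ both forms equal $\frac12|2D+3X|^2$, apart from the term $\frac32|\sqrt hZ|^2$ in the first. There, the derivative of either form with respect to $\gamma$ is $2D\cdot(D+X)$, which equals $\frac23|D|^2>0$ on the nonzero null vectors. By compactness of $[0..1]$ and of the unit sphere, one small $\gamma>0$ makes both forms positive definite, uniformly in $\theta$. Hence $A_0\ge(1+\delta)B_0$ and $A_1\ge(1+\delta)B_1$ for an absolute $\delta\in(0..1]$. This gives $(1+\delta)W\chi\le A+\frac12h_-\chi_-^-$. □

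## 6. The second-order condition in the plane

**Proposition 6.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $d=2$, assume Condition 1.3, and let $(\eta,t)$ be stationary with $J(\eta)>0$. Delete the indices with $c_i=0$ and renumber the others. Let $g$ and $\tau$ be such that $\tau_1=0$ and the vectors $u_i:=g(t_i)+\tau_iv_i$ satisfy $c_i\cdot u_i=0$, with $u_i=0$ when $\varepsilon_i=0$. Let $S_i:=|c_i||u_i|^2/\varepsilon_i$, with $S_i:=0$ when $\varepsilon_i=0$. Then*

$$Q(g,\tau)+\sum_iS_i>0\qquad\text{unless }(u,\tau)=0.$$

**Proof:** The spline is balanced. Since $2v_1\cdot j_1=-1$, the first index is not deleted, and likewise the last.

*Step 1: splitting the displacements.* We write $u_i=s_iv_i+e_i$ as follows. Deleting indices only lengthens the intervals. So, by Lemma 4.4 applied before the deletion, each interior index satisfies one of

$$0<\varepsilon_i\le C\kappa\rho_i\min(\rho_i,h_{i-1},h_i),\qquad\quad\varepsilon_i\le C\kappa|c_i|\min(h_{i-1},h_i)^3.\tag{6.2}$$

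In the first case we call $i$ *sliding*. Then $v_i\ne0$, and both $u_i$ and $v_i$ are orthogonal to $c_i\ne0$. As $d=2$, we can take $e_i=0$. At the other interior indices we take $s_i=0$, and then

$$|e_i|^2\le C\kappa\min(h_{i-1},h_i)^3S_i.\tag{6.3}$$

At $i=1$ we take $e_1\perp v_1$. Here $c_1=j_1$, $|j_1|\rho_1\ge\frac12$ and $\chi_2=K_1-1$. Comparing $K_1\ge h_1^2/(4\rho_1^2)$ with (4.3) gives $h_1\le C\rho_1$, and then $\sqrt{K_1}\le C\rho_1/h_1$. Therefore

$$1\le\Gamma_1\le2+2K_1\le C|j_1|\rho_1.$$

The first chord of the original sequence is no longer than the first piece of the curve, so $\varepsilon_1\le C\kappa\rho_1h_1$. Using also $u_1\perp j_1$ and $d=2$, we get

$$\Gamma_1|u_1|^2\le C\kappa\rho_1^2h_1S_1,\qquad j_1\cdot e_1=\frac{s_1}2,\qquad|e_1|=\frac{|u_1|}{2|j_1|\rho_1}.\tag{6.4}$$

The last index is treated symmetrically.

Let $d_i:=e_{i+1}-e_i$ and $\mathcal D_i:=\kappa(S_i+S_{i+1})$. By (4.3), (6.3) and (6.4), with $\rho$ the speed at either end of the $i$th interval,

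$$
\begin{aligned}
|j_i\cdot d_i|^2&\le Ch_i\Gamma_i\mathcal D_i,\\
\Gamma_i|d_i|^2&\le Ch_i(h_i+\rho)^2\mathcal D_i,\\
|d_i|^2&\le Ch_i^3\mathcal D_i\qquad\text{if }\max(\chi_i,\chi_{i+1})\ge0.
\end{aligned}\tag{6.5}
$$

On the first interval we have used $|s_1|\rho_1\le|u_1|$ and $|e_1|\le|u_1|$, and, for the last line, that $\chi_2\ge0$ means $K_1\ge1$.

*Step 2: rewriting $Q$.* Let $\tilde\tau$ be the piecewise linear function with values $\tau_i-s_i$ at the $t_i$, and let $\sigma_i$ be its slopes. Put

$$p:=g'+\tilde\tau M,\qquad N:=g''+\tilde\tau j=p'-\sigma M.$$

From the definition of $Q$,

$$Q(g,\tau)=Q(g,\tilde\tau)-\sum_i\big(2s_i\,c_i\cdot p_i+s_i^2\,c_i\cdot M_i\big).\tag{6.6}$$

We have $-\sum c_i\cdot\Phi(t_i)=\int j\cdot\Phi'$ for $\Phi=2\tilde\tau g'+\tilde\tau^2M$, and hence $Q(g,\tilde\tau)=\int(|N|^2+2\sigma j\cdot p)$. The function $g+\tilde\tau v$ has values $e_i$ and derivative $p+\sigma v$. Therefore

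$$Q(g,\tilde\tau)=\int|N|^2-\int\sigma^2\chi+2\sum_i\sigma_i\,j_i\cdot d_i.\tag{6.7}$$

Let $\phi_i$ be the hat function with peak $1$ at $t_i$. On the $i$th interval, $p+\sigma_iv$ has mean $d_i/h_i$ and derivative $N+2\sigma_iM$. With $b_{i,\pm}$ the vectors of Section 5 at $t_i$, the two intervals at $t_i$ thus give

$$p_i=-\sigma_ib_{i,+}-\int_{t_i}^{t_{i+1}}N\phi_i+\frac{d_i}{h_i}=-\sigma_{i-1}b_{i,-}+\int_{t_{i-1}}^{t_i}N\phi_i+\frac{d_{i-1}}{h_{i-1}}.\tag{6.8}$$

At an end, only one of the two formulas applies.

*Step 3: a lower bound for $Q(g,\tilde\tau)$.* Let

$$\mathcal M_i:=\int_{t_i}^{t_{i+1}}|N|^2+\sigma_i^2h_i\Gamma_i,$$

and let $\mathcal M,\mathcal D,S$ be the sums of the $\mathcal M_i,\mathcal D_i,S_i$. By (2.2), the first two terms in (6.7) add up to $(U-T)/2$, where

$$U:=2\int|N|^2+\sum_i\sigma_i^2h_i\big(\tfrac13K_i+\chi_i^-+\chi_{i+1}^-\big),\qquad T:=\sum_i\sigma_i^2h_i(\chi_i^++\chi_{i+1}^+).$$

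Every index with $\chi_i\ge0$ is interior. At such an index, (6.8), the Cauchy–Schwarz inequality with weight $\phi_i$, and the last line of (6.5) give

$$\frac{4\,|\sigma_{i-1}b_{i,-}-\sigma_ib_{i,+}|^2}{h_{i-1}+h_i}\le(2+\delta)\int|N|^2\phi_i+C(\mathcal D_{i-1}+\mathcal D_i).$$

Summing Lemma 5.1 over these indices yields

$$(1+\delta)T\le(1+\delta/2)U+C\mathcal D.$$

Moreover, $\mathcal M\le3U+T$, and $|\sigma_i\,j_i\cdot d_i|\le C\sqrt{\mathcal M_i\mathcal D_i}$ by (6.5). Hence, for an absolute $\delta_1>0$,

$$Q(g,\tilde\tau)\ge\delta_1\mathcal M-C\mathcal D.\tag{6.9}$$

*Step 4: the remaining terms in (6.6).* Let $t_i$ be an end of the $k$th interval. When $v_i\ne0$, let $\perp$ denote the component orthogonal to $v_i$. The corresponding vector $b$ in (6.8) satisfies $j_k\cdot b=\chi/2-K_k/6$, with $\chi$ taken at the other end, so that $|j_k\cdot b|\le\Gamma_k$. Also $|b^\perp|\le C(h_k+\rho_i)$ by (4.3). Consequently, by (6.8), (6.5) and (4.3),

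$$
\begin{aligned}
|j_k\cdot p_i|&\le C\sqrt{\Gamma_k/h_k}\,\sqrt{\mathcal M_k+\mathcal D_k},\\
\sqrt{\Gamma_k/h_k}\;|p_i^\perp|&\le C(1+\rho_i/h_k)\sqrt{\mathcal M_k+\mathcal D_k}.
\end{aligned}\tag{6.10}
$$

Let $i$ be sliding, so that $S_i=|c_i|\rho_i^2s_i^2/\varepsilon_i$. By (6.2), $\varepsilon_i(1+\rho_i/h_k)\le C\kappa\rho_i^2$ for $k=i-1,i$. With (4.3), this gives $s_i^2|c_i\cdot M_i|\le C\kappa S_i$. Next, $|c_i\cdot p_i|$ is at most $|c_i||p_i^\perp|$, and also at most $|j_{i-1}\cdot p_i|+|j_i\cdot p_i|$. So, by (6.10),

$$
\begin{aligned}
2|s_i\,c_i\cdot p_i|&\le\frac{S_i}4+\frac{4\varepsilon_i}{\rho_i^2}\sum_{k=i-1}^{i}|j_k\cdot p_i|\,|p_i^\perp|\\
&\le\frac{S_i}4+C\kappa\sum_{k=i-1}^{i}(\mathcal M_k+\mathcal D_k).
\end{aligned}
$$

At the first index $M_1=0$, and (6.4) and (6.10) give

$$2|s_1c_1\cdot p_1|\le C\sqrt{\kappa S_1(\mathcal M_1+\mathcal D_1)}\le\frac{S_1}4+C\kappa(\mathcal M_1+\mathcal D_1).$$

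The last index is symmetric. Together with (6.6) and (6.9), these bounds yield

$$Q(g,\tau)+S\ge(\delta_1-C\kappa)\,\mathcal M+(\tfrac34-C\kappa)\,S.$$

Fix $\kappa$ so that both coefficients are positive.

It remains to consider $\mathcal M=S=0$. Then $u=0$, $s=0$, $N=0$, and $\sigma_i\Gamma_i=0$ for all $i$. In particular $\sigma_1=0$. If $\sigma_{i-1}=0\ne\sigma_i$, then $j_i=0$ and $\chi_i=0$, and (6.8) gives $v_i+h_iM_i=0$. This contradicts (4.2). Hence $\sigma=0$, and so $\tau=0$. □

## 7. A characterization of the solutions to (B)

**Theorem 7.1.** *Let $m=d=2$, and assume Condition 1.3 with the absolute constant $\kappa$ of Proposition 6.1. Then (B) has a solution, and the following hold.*

*(i) A pair $(\eta,t)$ solves (B) iff it is stationary. In particular, every local solution is a global solution.*

*(ii) If no linear curve is feasible, then all solutions have the same curve $\eta$.*

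**Proof:** Consecutive discs are disjoint, so feasible data sites are distinct. Thus (B) amounts to minimizing $E$ on $\Omega:=B_\varepsilon(z)\times\Delta_n$. The oscillation of $\eta'$ on $[0..1]$ is at most $\sqrt E$, and so

$$|(y_{i+1}-y_i)/h_i-(y_n-y_1)|\le\sqrt{E(y,t)}.$$

Hence the sets $\Omega_a:=\{E\le a\}$ are compact, and a solution exists. Local solutions are stationary by Section 3.

We claim that every stationary point is a local minimizer. This is clear if $E=0$ there. Otherwise, consider the smaller problem that keeps only the indices with $c_i\ne0$, regarding $y_i$ as fixed when $\varepsilon_i=0$. Its Lagrangian is $E+\sum w_i(|y_i-z_i|^2-\varepsilon_i^2)$, with $w_i=|c_i|/\varepsilon_i>0$. By Lemma 3.1 and Proposition 6.1, the Hessian of the Lagrangian is positive definite on the tangent space of the constraints. By the second-order sufficiency theorem [NW06: Theorem 12.6], the point is a strict local minimizer of the smaller problem. Dropping indices cannot increase $E$, and leaves it unchanged only if the spline is unchanged. This proves the claim. It also shows that nearby points of the same positive energy give the same curve.

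The rest is a standard mountain pass argument (compare [PS84]). Let $Z_b$ be the set of stationary points with $E=b$. It is closed. By the claim it is also open in $\Omega_b$, since points of $\Omega_b$ near a local minimizer of energy $b$ are again such minimizers.

Suppose that $x_0$ and $x_1$ lie in different components of some $\Omega_a$. Let $b$ be the infimum of the levels at which they lie in one component. A nested intersection of compact connected sets is connected. Hence both points lie in one component $G$ of $\Omega_b$, and $b>a$. As $x_0\notin Z_b$, the set $G$ misses $Z_b$.

Let $T_sx$ be the projection of $x-s\nabla E(x)$ onto the closure of $\Omega$. There is an $s_0>0$ such that $T_sx\in\Omega$ and $E(T_sx)\le E(x)$ for $x\in G$ and $0<s\le s_0$, with equality only at stationary points. The union of $T_{s_0}G$ with the paths $T_sx_0$ and $T_sx_1$, $0\le s\le s_0$, is compact and connected, and $E<b$ on it. This contradicts the choice of $b$.

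So every $\Omega_b$ is connected. If $Z_b\ne\emptyset$, then $Z_b=\Omega_b$, and $b$ is the minimum of $E$. This proves (i). Under the assumption in (ii) this minimum is positive. The curve is then locally constant on the connected set $Z_b$, hence constant. □

Only the active constraints need to be separated.

**Corollary 7.2.** *Let $m=d=2$, with arbitrary tolerances, and let $(\eta,t)$ be feasible. Suppose that some subsequence of the constraints, including the first and the last, satisfies Condition 1.3 with the constant of Proposition 6.1, and that $(\eta,t)$ is stationary for this subsequence. Then $(\eta,t)$ solves (B). If $J(\eta)>0$, every solution has the curve $\eta$.*

**Proof:** Every feasible pair is feasible for the subsequence, to which Theorem 7.1 applies. □

The omitted constraints may involve overlapping discs, repeated data sites, or bounds on derivatives as in [K99].

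## 8. Examples

The first two examples use the following way of completing a spline to a balanced one. Suppose that $|M|^2-2v\cdot j=\lambda>0$ throughout, and that at the right end

$$v\cdot M>0,\qquad\chi|v|^2<|v\wedge M|^2.$$

Append a piece of small length $a$ with $j=\chi v/(2|v|^2)-M^\perp/a$. As $a\to0$, the new end values tend to $v$ and $M-M^\perp$. So, for small $a$, we have $v\cdot M>0>\chi$ at the new end. Then append a piece of length $h=-2v\cdot M/\chi$ with $j=-M/h$. It ends with $M=0$, and $v\cdot j$ is continuous at both junctions. The tangent direction changes arbitrarily little along the two pieces. The left end is symmetric, with $v\cdot M<0$.

A balanced spline, rescaled to $[0..1]$, is stationary for any tolerances if we set $z_i:=y_i+\varepsilon_ic_i/|c_i|$, or $z_i:=y_i$ when $c_i=0$.

**Example 8.1.** *Let $m=d=2$. There is an absolute constant $C$ with the following property. For all $0<k\le1/10$ and $L\ge9$, there are data that satisfy Condition 1.3 with constant $C$ and have a stationary pair that is not a local solution. At one index, $\alpha_i$ is comparable to $k$ and $\ell_i/L_i$ to $L^{-2}$. All other tolerances may be arbitrarily small. Hence neither of the exponents $2$ and $1/2$ in (1.2) can be lowered.*

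**Proof:** With $\rho_0:=3k/\sqrt L$, let

$$\eta(x):=\Big(\rho_0x+\frac{kx^3}{6L},\ \frac{x^2}2-\frac{k^2x^3}{6L}+\zeta x_+^3\Big),\qquad-1\le x\le L.$$

The jump at $0$ is orthogonal to $v(0)$, and $\lambda=1-2\rho_0k/L>0$. For $\zeta=0$ we have $v\cdot M>0>\chi$ at $L$. At $-1$ we have $v\cdot M<0$ and

$$\chi|v|^2<5k^2/L<|v\wedge M|^2.$$

So, for small $\zeta>0$, the spline can be completed at both ends. Take its breakpoints as data sites, with tolerance $\varepsilon:=10k^2/L$ at $0$. The corresponding center is $z=(0,\varepsilon)$. For all points of this disc, $\ell_i$, $L_i$ and $\alpha_i$ are comparable to $1$, $L^2$ and $k$, and $\alpha_i<\pi/3$. Thus $R_i$ is comparable to $\varepsilon$.

Now $|\eta(x)-z|^2=\varepsilon^2+(\rho_0^2-\varepsilon)x^2+O(x^3)$, and $\rho_0^2<\varepsilon$. The data site $0$ can therefore be moved slightly without changing the curve. The resulting pairs have the same energy and are not stationary, since $\eta'''$ jumps at a point that is not a data site. So the original pair is not a local solution. □

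**Example 8.2.** *Let $m=2$ and $d=3$. For every $\kappa>0$ there are data with positive tolerances that satisfy Condition 1.3, with all angles at least $\pi/3$, and that have a stationary pair that is not a local solution.*

**Proof:** Let $k>0$ be small, $a:=(0,k,-1)$ and $(x_1,x_2,x_3):=(-1,1,2)$. Consider

$$\eta(x):=(kx,\,0,\,x^2/2)+\sum_{l=1}^3c_l(x-x_l)_+^3/6,\qquad c_l\perp a.$$

The conditions $\sum c_l=0$ and $c_l\cdot\eta'(x_l)=0$ are five equations in six unknowns. The kernel of their linearization at $c=0$ is spanned by

$$\gamma_l:=\beta_l\,(1,\,-1/x_l,\,-k/x_l),\qquad\beta:=(-1,-3,4).$$

By the implicit function theorem, they have solutions $c_l=\zeta\gamma_l+O(\zeta^2)$ for small $\zeta>0$. Outside $[-1..2]$ the curve consists of nondegenerate parabolas, on which $\chi=0$. It can thus be cut off at $\pm L$, for any large $L$, and completed.

Use the tolerance $\sqrt k$ at the three $x_l$. Let $g:=\psi(\cdot/L)\,a$, where $\psi$ is smooth, supported in $(-1..1)$, and equal to $1$ near $0$. Let $\tau_l:=1/x_l$, and $\tau:=0$ at the other breakpoints. Then $u=0$ at those breakpoints, while

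$$u_l=a+\eta'(x_l)/x_l=k\,(1/x_l,\,1,\,0)+O(\zeta),\qquad c_l\cdot u_l=0.$$

Since $\sum\beta_l/x_l^3=-3/2$,

$$Q(g,\tau)+\sum S_l=O(L^{-3})+\zeta\big(-\tfrac32k+O(k^{3/2})\big)+O_k(\zeta^2).$$

This is negative if we choose $k$ small, then $\zeta$ small, and then $L$ large. By Lemma 3.1, the Hessian of the Lagrangian is negative in a direction tangent to the constraints. The constraint gradients are independent, so the pair is not a local solution [NW06: Theorem 12.5].

Finally, add data points on the curve. Place them at $x_l\pm\frac14$, and densely outside the three intervals that these sites bound. The curve is regular, so all angles can be made close to $\pi$. The local lengths at the $x_l$ are bounded below independently of $k$. Hence Condition 1.3 holds for small $k$, once all other tolerances are taken small and positive. The added constraints are slack, so the pair remains stationary and is still not a local solution. □

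**Example 8.3.** *Let $m\ge3$ and $d=2$. There are data, with no angle equal to zero, such that for all sufficiently small positive tolerances (B) has a local solution that is not global.*

Such a local solution satisfies the conditions of [K99: Theorem 7.9].

**Proof:** Let $F(t)$ be the least value of $J$ among exact interpolants at $t\in\Delta_n$. It suffices to find a compact $G\subset\Delta_n$ with

$$\min_{\partial G}F>\min_GF>\inf F.\tag{8.4}$$

Indeed, the least value for near-interpolants tends to $F$ locally uniformly as the tolerances tend to zero.

Let $m\ge4$. Let $k$ be the odd number in $\{m-2,m-1\}$, and $q(s):=(s^2,s^k-s)$. The only double point of $q$ is $q(1)=q(-1)$. Take the data

$$q(-L),\dots,q(-2),\ q(\zeta),\ q(2),\dots,q(L),$$

where $1\le\zeta<2$ and the integer $L$ satisfies $2L-2>k(m-1)$. If $f=(f_1,f_2)$ is an interpolant of degree less than $m$, then counting zeros gives $f_2^2=f_1(f_1^{(k-1)/2}-1)^2$. Hence $f=q\circ\varphi$ for a rational $\varphi$. This $\varphi$ is a polynomial because $\varphi^2=f_1$, and it is linear because $2k>m-1$. So $F$ has exactly two zeros for $\zeta=1$ and exactly one for $\zeta>1$. A small closed ball about the zero that disappears satisfies (8.4) for $\zeta$ slightly greater than $1$.

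Let $m=3$ and $n=5$. Let the first coordinates of the data be $\Lambda\,(L^2,1,0,1,L^2)$, and the second $(-Y,-1,0,1,Y)$, where $Y:=3L^3/100$. Then $F=\Lambda^2F_1+F_2$. The zeros of $F_1$ are the sites $t(\xi)$, $\xi\in\mathbb R$, obtained by rescaling

$$(-R,-b,\xi,b,R),\qquad b:=\sqrt{1+\xi^2},\quad R:=\sqrt{L^2+\xi^2}.$$

We compute $F_2(t(\xi))$ as $L\to\infty$, uniformly for bounded $\xi$, working on $[-R..R]$.

The best interpolant $f$ to the four outer values is odd. By Taylor's formula, it satisfies $\int_0^RKf'''=Y-R/b$, where

$$K(x):=\tfrac12\big((R-x)^2-(R/b)(b-x)_+^2\big),\qquad I:=\int_0^RK^2=\frac{R^5}{20}-\frac{R^3b^2}6+O(R^2).$$

Hence $f'''=(Y-R/b)K/I$ on $[0..R]$, and $f$ has energy $2(Y-R/b)^2/I$. On $[-b..b]$ we have $f'''\to3/10$, and so $f(\xi)\to\xi(1/b-1/20)$.

Imposing the value $0$ at $\xi$ adds $f(\xi)^2$ times the energy of the cardinal spline for that site. The two third divided differences of this spline are $\pm(1+o(1))/R$. The corresponding B-splines, of integral $1$, have Gram matrix $\frac9{5R}(\mathrm{Id}+o(1))$. Its energy is therefore $(40+o(1))/R$. After multiplication by $(2R)^5$, we find

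$$F_2(t(\xi))=1280\big(Y^2+L^4(\Phi(b)+o(1))\big),$$

where

$$\Phi(b):=\frac{3b^2}{1000}-\frac3{50b}+(b^2-1)\Big(\frac1b-\frac1{20}\Big)^2.$$

Now $\Phi(1)<0$ and $\Phi>0$ on $[3..20]$, while

$$\Phi(10)<0.55<0.64<\min\{\Phi(3),\Phi(20)\}.$$

Fix $L$ large. The site $t_3(\xi)$ increases with $\xi$. Let $G$ consist of the $t$ with $t_3(\sqrt8)\le t_3\le t_3(\sqrt{399})$ and all $h_i\ge a$. For small $a>0$, the zeros of $F_1$ in $G$ form the arc $\xi>0$, $3\le b\le20$, which meets $\partial G$ only at its ends. As $\Lambda\to\infty$, the minima of $F$ over $G$ and over $\partial G$ tend to those of $F_2$ over this arc and over its ends. Since $\inf F\le F_2(t(0))$, (8.4) holds for large $\Lambda$. □
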